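# LÉVY BANDITS WITH DOWNWARD JUMPS: TIES, SWITCHING AND THE INTERSECTION OF REGENERATIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimally operated Lévy bandit follows the leader among the indices of its arms. When the arms can jump past each other, they may never tie for the lead. We determine exactly when they do, for arbitrary Lévy arms that immediately fall below their starting points and whose index functions agree with one strictly increasing function, up to affine changes of state. One integral of the Wiener–Hopf factors decides the matter for every initial state. When it converges, the ties carry a continuous local time, and the reciprocal of the integral is the Laplace exponent of the allocation at inverse local time. Applied to pairs of arms, the test decides whether switching is locally finite from distinct initial states. For two arms that tie, at least one of which has infinitely many small ladder jumps, the local time is the limit of the normalized number of switches. In particular, we find when finitely many independent perfect regenerative sets intersect, and the law of their intersection, without any assumption on their renewal measures.

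*Key words and phrases.* Lévy processes, multi-armed bandits, regenerative sets, local time, Wiener–Hopf factorization, stopping points, sumsets.

## 1. Introduction

A multi-armed bandit divides time among independent processes, called arms. Kaspi and Mandelbaum [9] solved the discounted problem for Lévy arms with monotone rewards. For identical arms without downward jumps, they also described the optimally switched process. It returns repeatedly to the diagonal, and its local time there measures the switching.

This paper concerns arms that may jump downward and need not be identical. Sections 2 and 3 contain the problem and its solution: a test for ties and their law (Theorem 3.1), a dichotomy for switching (Theorem 3.2) and a limit theorem for the number of switches (Theorem 3.3). Section 4 gives equivalent forms of the test, Section 5 develops the consequences of following the leader, and Section 6 contains examples. The main proofs are in Sections 7 and 8.

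A tie is a common point of the ladder sets of the arms. We are therefore facing the classical problem of intersecting independent regenerative sets, studied by Hawkes [8], Fitzsimmons, Fristedt and Maisonneuve [6], and Bertoin [2]. The criteria in [8] and [2], and those that come from multiparameter potential theory [7, 12], require renewal densities. Without densities, a theorem of Khoshnevisan and Xiao [12] shows that the integral (3.1) converges if and only if the sets meet, with positive probability, for a set of starting points of positive Lebesgue measure. That form of the test is theirs. It leaves undecided any given starting point, including the common origin from which the problem is usually posed.

We show that there are no exceptional starting points, that a nontrivial intersection is never discrete, and that the value of the integral determines its law. To our knowledge these statements are new in this generality. They have content for singular renewal measures: Section 6.4 exhibits two such sets that intersect. They are the counterparts, for intersections, of the theorems of Kesten [11] and Bretagnolle [3] on the hitting of points.

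The bandit supplies the method. Following the leader never overlooks a tie, so the first tie is a stopping point. This forces the gaps from which a tie is likely to form a set with small sumsets at every scale, and arguments from additive combinatorics then produce a bounded density. The same step gives a short proof of Kesten's theorem. In discrete time, the gap between two arms is Kemperman's oscillating random walk [10]. Lévy bandits in which switching is limited by random intervention times are studied in [15].

## 2. Problem formulation

Let $X^1,\dots,X^d$, $d\ge2$, be independent real Lévy processes, started from $x=(x^1,\dots,x^d)$ under $P_x$. A strategy $T=(T_1,\dots,T_d)$ is nondecreasing, starts at $0$ and satisfies $\sum_kT_k(t)=t$. Each $T(t)$ is a *stopping point*: the event $\{T(t)\le s\}$ depends only on the arms up to the times $s_1,\dots,s_d$.

Arm $k$ earns at rate $r^k(X^k)$ while engaged, where $r^k$ is continuous, nondecreasing and has finite expected discounted absolute value. Its index is
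$$\Gamma^k(y)=E_0\,r^k\Big(y+\sup_{u\le e}X^k_u\Big),$$
where $e$ is an independent exponential time at the discount rate. Index strategies exist and are optimal ([9], Theorem 3.1 and Section 4.3). We assume the following throughout.

**(A1)** Each arm, started from $0$, enters $(-\infty,0)$ immediately.

**(A2)** $\Gamma^k(y)=g(a_ky+c_k)$, with $a_k>0$ and one strictly increasing function $g$.

Every process of unbounded variation satisfies (A1). Condition (A2) holds for identically distributed arms with a common strictly increasing reward. It also holds for arbitrary arms whose rewards are all increasing and affine, or all positive increasing exponentials.

Replace $X^k$ by $a_kX^k+c_k$. An index strategy $T$ then follows the leader among the states:
$$T_k\text{ increases to the right of }t\text{ only if }X^k(T_k(t))=\max_jX^j(T_j(t)).\tag{2.1}$$
We use no other property of index strategies.

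It is convenient to measure levels downward. Let $p_k=-x^k$ be the initial *depth* of arm $k$. After a common shift, all $p_k\ge0$. Define
$$\sigma^k(z)=\inf\{u:X^k_u<-z\},\qquad O^k_z=-z-X^k(\sigma^k(z)),$$
with $O^k_z=\infty$ if $\sigma^k(z)=\infty$. The arms *tie at depth* $z$ if the overshoot vector $O_z$ is $0$. We check in Section 5.1 that $T$ passes through $\sigma(z)$ whenever this point is finite. At a tie, therefore, the switched process is on the diagonal.

The *ladder set* $\mathcal R^k$ is the closure of the set of values of $-\inf_{u\le t}X^k_u$, $t\ge 0$. Let $\tau^k$ be the inverse local time of $X^k$ at its infimum, and put $H^k=x^k-X^k(\tau^k)$. The pair $(\tau^k,H^k)$ is a possibly killed subordinator, whose exponent is the descending Wiener–Hopf factor:
$$E\exp(-\beta\tau^k_s-\gamma H^k_s)=\exp(-s\varphi^k(\beta,\gamma)).$$
By (A1), $H^k$ is strictly increasing; see [1], Chapter VI. With $D^k_z=\inf\{s:p_k+H^k_s>z\}$, we have
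$$\sigma^k(z)=\tau^k(D^k_z),\qquad O^k_z=p_k+H^k(D^k_z)-z.\tag{2.2}$$
Thus $O^k_z=0$ exactly when $z$ is in the range of $p_k+H^k$, and $\mathcal R^k$ is the closure of that range.

Let $b_k$ and $\Pi_k$ be the drift and the Lévy measure of $H^k$. Let $\overline\Pi_k(y)$ be the rate of its jumps larger than $y$, with death counted as an infinite jump. Put
$$\nu_k(dy)=b_k\delta_0(dy)+\overline\Pi_k(y)\,dy,\qquad y\ge0.$$
Finally, for $x\in\mathbb R^d$ write $[x]=(x^1-x^d,\dots,x^{d-1}-x^d)$.

## 3. Solution

Call $(\beta,\gamma)\in\mathbb R^d_+\times\mathbb R_+$ *admissible* if $\beta_k+\gamma>0$ for all $k$. With $\theta_d=-(\theta_1+\dots+\theta_{d-1})$, define
$$J(\beta,\gamma)=\frac1{\pi^{d-1}}\int_{\mathbb R^{d-1}}\prod_{k=1}^d\operatorname{Re}\frac1{\varphi^k(\beta_k,\gamma/d+i\theta_k)}\,d\theta_1\cdots d\theta_{d-1}.\tag{3.1}$$
The integrand is positive.

**THEOREM 3.1 (Ties).** *Assume (A1) and (A2). Then $J$ is finite either for all admissible $(\beta,\gamma)$ or for none.*

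*(a) Suppose $J=\infty$. For every $x$, the ladder sets have $P_x$-a.s. no common point beyond $\max_kp_k$.*

*(b) Suppose $J<\infty$. For every $x$, the arms tie with positive probability. Let $e_k$ be independent exponential times with rates $\beta_k>0$. Under $P_0$, the vector $[(-\inf_{u\le e_k}X^k_u)_k]$ has a continuous density $w$, and the first tie depth $z^*$ satisfies*
$$E_x\big[e^{-\beta\cdot\sigma(z^*)};\,z^*<\infty\big]=\frac{w([x])}{w(0)}.\tag{3.2}$$

*(c) Suppose $J<\infty$. The closure of the set of tie depths is the support of a continuous local time $L$. It can be normalized so that, under $P_0$, the process $(\sigma(L^{-1}_l),L^{-1}_l)$, $l\ge0$, is a possibly killed subordinator with*
$$E_0\exp\big(-\beta\cdot\sigma(L_l^{-1})-\gamma L_l^{-1}\big)=\exp\big(-l/J(\beta,\gamma)\big)\tag{3.3}$$
*for all admissible $(\beta,\gamma)$.*

The theorem applies to any subfamily of at least two arms. We say that the subfamily *passes the test* if its own integral is finite.

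REMARK. Take $X^k=-H^k$, with $H^k$ an arbitrary strictly increasing subordinator. Then independent perfect regenerative sets either meet only at the origin, or meet at points accumulating there. In the second case their common points form, up to closure, the range of a subordinator with exponent $1/J(0,\gamma)$.

A strategy *switches finitely often* on $[0,t]$ if this interval splits into finitely many subintervals, on each of which only one $T_k$ increases. If this fails for some $t$, the strategy *chatters*. Chattering includes sharing time between arms.

**THEOREM 3.2 (Switching).** *Assume (A1) and (A2), and let the initial states be distinct. If no pair of arms passes the test, an index strategy a.s. switches finitely often on every bounded interval. If some pair passes, it chatters with positive probability.*

Now let $d=2$ and $\{j,k\}=\{1,2\}$. Suppose that $O^j_{z-}=0$ and $O^k_z<O^j_z<\infty$. Then arm $j$ has jumped across depth $z$ and landed behind arm $k$, which takes over. We call this a *switch with margin* $O^j_z-O^k_z$. Let $N^\varepsilon_z$ count the switches down to depth $z$ whose margin exceeds $\varepsilon$, and put
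$$n(\varepsilon)=\int_{[0,1]}\overline\Pi_1(y+\varepsilon)\,\nu_2(dy)+\int_{[0,1]}\overline\Pi_2(y+\varepsilon)\,\nu_1(dy).$$

**THEOREM 3.3 (Counting).** *Assume (A1), (A2), $d=2$ and $J<\infty$, and let at least one of $\Pi_1,\Pi_2$ be infinite. Then $n(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. For every $x$ and $z_0$,*
$$\sup_{z\le z_0}\left|\frac{N^\varepsilon_z}{n(\varepsilon)}-L_z\right|\longrightarrow0\qquad\text{in }P_x\text{-probability},$$
*where $L$ is normalized as in (3.3).*

## 4. Representations of the test

### 4.1. Killed ladder heights

Fix an admissible $(\beta,\gamma)$. Kill $H^k$ when $\beta_k\tau^k+(\gamma/d)H^k$ exceeds an independent standard exponential variable. The result is a strictly increasing subordinator with a finite lifetime $\zeta_k$ and exponent
$$\Phi_k(\omega)=\varphi^k(\beta_k,\gamma/d+\omega),\qquad q_k:=\Phi_k(0)>0.$$
Killing leaves $b_k$ unchanged and alters $\overline\Pi_k$ by at most $q_k$. Given the arms, it leaves the ladder sets and the overshoots unchanged down to any fixed depth with positive probability.

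From now on $H^k,\Pi_k,\overline\Pi_k,\nu_k$ refer to the killed processes, unless stated otherwise. Let $U_k$ be the renewal measure of $H^k$. It is finite and atomless, and its Laplace transform is $1/\Phi_k$. Taking transforms gives
$$U_k*\nu_k=\text{Lebesgue measure on }[0,\infty).\tag{4.1}$$
In particular, $U_k$ has a bounded density when $b_k>0$.

Inequalities between vectors are meant in every coordinate. For $0\le s<\zeta$, put $Z_s=[(H^k(s_k))_k]$. Ties from $x$ correspond to solutions of $Z_s=[x]$. Define
$$W(B)=E\int_{s<\zeta}1_B(Z_s)\,ds,$$
$$h(y)=P\{Z_s=y\text{ for some }s\ge0\},\qquad h^+(y)=P\{Z_s=y\text{ for some }s>0\}.$$
The measure $W$ is the image of $U_1\otimes\dots\otimes U_d$ under $x\mapsto[x]$. By the Markov property,
$$E[h(y-Z_u);\,u<\zeta]\uparrow h^+(y)\qquad\text{as }u\downarrow0,\ u>0.\tag{4.2}$$

**THEOREM 4.1.** *For any $d\ge2$ independent, strictly increasing subordinators with positive killing rates, the following are equivalent.*

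1. *$h^+(y)>0$ for some $y$.*
2. *$W$ has a bounded density.*
3. *$J:=\pi^{1-d}\int\prod_k\operatorname{Re}(1/\Phi_k(i\theta_k))\,d\theta<\infty$.*
4. *Almost surely, $Z_s=0$ at points $s>0$ arbitrarily close to $0$.*

*In that case $W$ has a uniformly continuous, strictly positive density $w$, and $w=Jh$.*

We use two known facts.

**(K)** A strictly increasing subordinator without drift has any given $y>0$ in its closed range with probability zero ([11]; [1], Section III.2).

**(L)** If $0$ is regular for itself for a right-continuous strong Markov process, there is a continuous local time at $0$, unique up to a constant, whose support is the closure of the zero set. Starting from $0$, its right-continuous inverse is a strictly increasing, possibly killed subordinator, whose range is a dense subset of the zero set ([1], Chapter IV).

Fact (L) applies to $O$, which is right-continuous and strong Markov by (2.2). Statement 4 says that $0$ is regular for it.

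### 4.2. Fourier transform

We prove here that statements 2 and 3 are equivalent. Give $\mathbb R^{d-1}$ the norm $\|[x]\|=\max_kx^k-\min_kx^k$. Let $B_\varepsilon$ be its closed ball of radius $\varepsilon$, and let $|\cdot|$ denote Lebesgue measure.

Let $\widetilde W$ be the image of $\bigotimes_k(U_k+\check U_k)$ under $x\mapsto[x]$, where $\check U_k$ is the reflection of $U_k$. Its Fourier transform is $2^d\prod_k\operatorname{Re}(1/\Phi_k(i\theta_k))\ge0$. If $x$ has coordinates of both signs and $\|[x]\|\le\varepsilon$, then all $|x^k|\le\varepsilon$. Hence
$$0\le\widetilde W(B_\varepsilon)-2W(B_\varepsilon)\le2^d\prod_kU_k[0,\varepsilon]\le2^dW(B_\varepsilon).\tag{4.3}$$

If $J<\infty$, then $\widetilde W\ge W$ has a continuous density, whose maximum $2J$ is attained at $0$. Conversely, statement 2 and (4.3) give $\widetilde W(B_\varepsilon)=O(|B_\varepsilon|)$. Integrate against $\widetilde W$ an approximate identity with compact support and nonnegative Fourier transform. Fatou's lemma yields $J<\infty$.

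## 5. Index strategies

### 5.1. Following the leader

The following synchronization property is familiar from [14] and [5]:
$$\text{for all }t\text{ and }z,\quad\text{either }T(t)\le\sigma(z)\text{ or }T(t)\ge\sigma(z).\tag{5.1}$$
To see it, suppose that $T_j(t)<\sigma^j(z)$ and $T_k(t)>\sigma^k(z)$. Choose $u<T_k(t)$ with $X^k_u<-z$. At the last time when $T_k=u$, the clock $T_k$ increases to the right while arm $j$ is strictly ahead. This contradicts (2.1). By continuity, $T$ passes through every finite $\sigma(z)$.

PROOF OF THEOREM 3.2, GIVEN THEOREMS 3.1 AND 4.1. Suppose that no pair passes. Then all $b_k=0$, because an arm with a bounded renewal density passes with any partner. By (K) and Theorem 3.1(a), the ladder sets are a.s. pairwise disjoint.

Fix $t$. Choose $-1=z_0<\dots<z_m$ so that $\sigma^k(z_m)\ge t$ for all $k$, and so that each $[z_{i-1},z_i]$ meets at most one ladder set. The function $\sigma^k$ is constant on any interval that misses $\mathcal R^k$. Hence consecutive points $\sigma(z_i)$ differ in at most one coordinate. By (5.1), $T$ switches finitely often on $[0,t]$.

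Suppose that arms $j$ and $k$ pass. With positive probability they tie at a depth $z$ at which $\sigma(z)$ is finite. As $z'\downarrow z$, the points $\sigma(z')$ decrease to $\sigma(z)$, and they exceed it strictly in coordinates $j$ and $k$. Since $T$ visits these points, it chatters. $\square$

### 5.2. The first tie

The next lemma is the reason that a leader-following path finds the first tie. Let $h_\varepsilon(y)$ be the probability that the set $\mathcal S_\varepsilon=\{s<\zeta:\|Z_s-y\|\le\varepsilon\}$ is nonempty.

**LEMMA 5.1.** *We have $h_\varepsilon(y)\downarrow h(y)$ as $\varepsilon\downarrow0$, and $\{h\ge c\}$ is compact for $c>0$. For all $y$ and all Borel sets $B$,*
$$W(y+B)\ge h(y)W(B),\tag{5.2}$$
$$W(y+B_\varepsilon)\le h_\varepsilon(y)\sup_{\|v\|\le\varepsilon}W(v+B_\varepsilon).\tag{5.3}$$

PROOF. Write $y=[x]$ and let $\varepsilon\ge0$. The set $\mathcal S_\varepsilon$ is defined by the inequalities
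$$H^j(s_j)-x^j\le H^k(s_k)-x^k+\varepsilon\qquad\text{for all }j,k.$$
When it is nonempty, let $S^\varepsilon$ be its coordinatewise infimum. Replace $s_j$ by $S^\varepsilon_j$ on the left, and then let $s_k\downarrow S_k^\varepsilon$ on the right. This shows that $S^\varepsilon\in\mathcal S_\varepsilon$.

Consequently $\{S^\varepsilon\le u\}=\{\mathcal S_\varepsilon\cap[0,u]\ne\varnothing\}$, so $S^\varepsilon$ is a stopping point for the completed filtration. The strong Markov property holds at stopping points, by dyadic approximation from above. Counting only $s\ge S^0$ gives (5.2). Since all of $\mathcal S_\varepsilon$ lies above $S^\varepsilon$, we also get (5.3).

Each $S_k^\varepsilon$ is a stopping time for the filtration of $H^k$ enlarged by the whole paths of the other subordinators. These times increase as $\varepsilon\downarrow0$. On the event that all $\mathcal S_\varepsilon$, $\varepsilon>0$, are nonempty, quasi-left-continuity shows that a.s. the limit $S$ satisfies $S<\zeta$ and $Z_S=\lim Z_{S^\varepsilon}=y$. Thus $h_\varepsilon\downarrow h$.

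Since $h(y')\le h_\varepsilon(y)$ when $\|y'-y\|\le\varepsilon$, the function $h$ is upper semicontinuous. It vanishes at infinity because $Z$ is a.s. bounded. $\square$

The lemma has two immediate consequences. First, applying it after a small rational $u>0$ gives
$$h^+(-[p])>0\iff P\{\text{the closed ranges of the }p_k+H^k\text{ meet beyond }\max_kp_k\}>0.\tag{5.4}$$

Second, statement 2 of Theorem 4.1 implies statement 1. Indeed, if $W$ has a bounded density $w$, then (5.3) and Lebesgue's differentiation theorem give $w\le\|w\|_\infty h$ a.e. Hence $\int h(y-v)W(dv)>0$ for some $y$, and (4.2) applies.

## 6. Calculations

Suppose that each $U_k$ has a density $u_k$. Then
$$y\mapsto\int\prod_ku_k(v+y_k)\,dv,\qquad y_d=0,$$
is a density of $W$. Truncating the $u_k$ shows that it is lower semicontinuous. It is maximal at $0$ if the $u_k$ are equal (by Hölder's inequality), or if they are all nonincreasing on $(0,\infty)$. In these two cases Theorem 4.1 gives
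$$J=\int_0^\infty\prod_ku_k(v)\,dv\le\infty.\tag{6.1}$$

### 6.1. No downward jumps

Here $\varphi^k(\beta,\gamma)=\gamma+\varphi^k(\beta,0)$, and (6.1) gives $1/J=\gamma+\sum_k\varphi^k(\beta_k,0)$. Under $P_0$, the local time is the depth reached. For identical arms it is a multiple of the local time in Theorem 5.2 of [9].

### 6.2. Symmetric bandits

Let the arms be identically distributed. If two of them tie, then $U*\check U$ has a bounded density, so $U$ has a density in $L^2$. Together with (6.1), this gives the following criterion.

*For $m\ge2$, a family of $m$ identical arms passes the test if and only if the infimum of one arm, up to an independent exponential time, has a density in $L^m$.*

If also $X^k$ has the same law as $-X^k$, with Lévy exponent $\psi$, then $|\varphi^k(\beta,i\theta)|^2$ is proportional to $\beta+\psi(\theta)$. From distinct initial states, chattering is then possible exactly when $\int d\theta/(1+\psi(\theta))<\infty$.

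### 6.3. Stable arms

For a strictly $\alpha_k$-stable arm, the unkilled ladder height is stable with index $\kappa_k=\alpha_kP_0\{X^k_1<0\}$. By (6.1), a family passes if and only if $\sum_k(1-\kappa_k)<1$, in agreement with [8].

Thus $m$ symmetric $\alpha$-stable arms tie exactly when $\alpha>2-2/m$. Chattering requires $\alpha>1$, and triple ties require $\alpha>4/3$. For two such arms with $1<\alpha<2$, $n(\varepsilon)$ is asymptotic to a multiple of $\varepsilon^{1-\alpha}$.

### 6.4. Singular arms that tie

Put $c_n=2^{-10^n}$. Let $-X^1$ be the pure-jump subordinator that has jumps of size $c_n$ at rate $c_n^{-0.98}$ for each odd $n$. Define $-X^2$ in the same way with even $n$. Take $\beta=(1,1)$ and $\gamma=0$.

For $n$ of the parity of the arm, jumps of size at least $c_n$ preserve $c_n\mathbb Z$, and the smaller ones contribute $O(c_n^2)$ in mean per unit time. By the Borel–Cantelli lemma, the state is within $c_n^{3/2}$ of $c_n\mathbb Z$ for all large $n$ of that parity. So both renewal measures are singular.

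Let $[r,2r]\subset[1/c_{n-1},1/c_n]$ be a dyadic interval. On it, the arm with the parity of $n$ satisfies
$$|\Phi(i\theta)|\ge\tfrac12rc_n^{0.02}-2c_{n-2}^{-1}\ge\tfrac12r^{0.8}-2r^{0.1}.$$
The other arm satisfies $\Phi(r)\ge\frac12(c_{n-1}^{-0.98}+rc_{n-1}^2)\ge\frac12r^{0.3}$. By (7.5) below, the interval contributes $O(r^{-0.1})$ to $J$. Hence these two arms pass the test, although neither passes with a copy of itself.

## 7. Proof of the test

### 7.1. One tie forces a bounded density

The following lemma uses Ruzsa's triangle and covering arguments [17]. Its last step belongs to the theory of approximate subgroups of Euclidean space [16]. We give all the details.

**LEMMA 7.1.** *Let $W$ be a finite measure on $\mathbb R^n$ that vanishes on every affine hyperplane. Let $F$ be compact, and suppose that, for some $c>0$ and some $y_0$,*
$$W(y+B)\ge cW(B)\quad\text{for all }y\in F\text{ and Borel }B,\qquad W(y_0-F)>0.$$
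*Then $W$ has a bounded density.*

PROOF. Write $mG$ for the $m$-fold sumset of a set $G$. For $\varepsilon>0$, put
$$M=\sup_yW(y+B_\varepsilon),\qquad v=|B_\varepsilon|/M,\qquad G=F+B_\varepsilon.$$
Constants below do not depend on $\varepsilon$.

*Step 1: small sumsets.* By Fubini's theorem,
$$M|G|\ge\int_{y_0-G}W(y+B_\varepsilon)\,dy\ge W(y_0-F)|B_\varepsil on|,$$
so $|G|\ge c_0v$. Next choose $y_1$ with $W(y_1+B_\varepsilon)\ge M/2$. For $y\in mG$, applying the hypothesis $m$ times gives $W(y_1+y+B_{(m+1)\varepsilon})\ge c^mM/2$. Integrating over $y$ yields $|mG|\le C_mv$.

The convolution $1_{4G}*1_{-3G}$ is at least $|G|$ on $3G-2G$. Therefore
$$|3G-2G|\le\frac{|4G|\,|3G|}{|G|}\le Cv\le C'|G|.\tag{7.1}$$

*Step 2: a finite covering.* Let $K=F-F$. Choose a maximal set $Y_\varepsilon\subset2K$ for which the translates $y+G$, $y\in Y_\varepsilon$, are disjoint. They lie in $3G-2G$, so $Y_\varepsilon$ has at most $C'$ points. By maximality, $2K\subset Y_\varepsilon+K+B_{2\varepsilon}$. Letting $\varepsilon\downarrow0$ along a subsequence gives $2K\subset Y+K$ with $Y$ finite. Hence $4K\subset3Y+K$.

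A translate of $K$ that contains $0$ lies in $2K$. The finitely many other translates in this covering miss some closed Euclidean ball $\Delta$ about $0$. Thus $4K\cap\Delta\subset2K$. The compact symmetric set $N=2K\cap\Delta$ therefore contains every sum of two of its elements that lies in $\Delta$.

*Step 3: local linearity.* Let $\mathcal V$ consist of the vectors $u$ such that $tu\in N$ for all small $|t|$. This is a linear subspace, and $\mathcal V\cap\Delta\subset N$.

We claim that $N$ and $\mathcal V$ agree near $0$. Otherwise there are $u_i\in N\setminus\mathcal V$ tending to $0$. Subtracting their projections on $\mathcal V$, we may take them nonzero and orthogonal to $\mathcal V$. All their integer multiples in $\Delta$ belong to $N$. A limiting direction of the $u_i$ then lies in both $\mathcal V$ and $\mathcal V^\perp$, which is impossible.

*Step 4: conclusion.* Cover $F$ by finitely many pieces of small diameter. Each piece lies in a coset of $\mathcal V$. Since $W(y_0-F)>0$, we must have $\mathcal V=\mathbb R^n$. So $0<|2K|\le Cv$ by (7.1). This says that $M\le C''|B_\varepsilon|$ for all $\varepsilon$, which proves the lemma. $\square$

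Assume statement 1 of Theorem 4.1, say $h^+(y_0)>0$. By (4.2), $\int h(y_0-v)W(dv)>0$. Hence $W(y_0-F)>0$ for $F=\{h\ge c\}$ and some $c>0$. The measure $W$ vanishes on hyperplanes because the $U_k$ are atomless. Lemmas 5.1 and 7.1 now give statement 2.

REMARK. The same argument applies to the resolvent measure of a real Lévy process that is not compound Poisson. There (5.2) is the ordinary strong Markov property, and $F$ can be made compact by inner regularity. One obtains Kesten's theorem that if a single point is hit with positive probability, the resolvent has a bounded density. In particular, (K) follows.

### 7.2. Two tied arms tie again at once

Let $d=2$, and assume statements 2 and 3. Put
$$f_k=\operatorname{Re}(1/\Phi_k),\qquad I(\lambda)=\int_{\mathbb R}(f_1f_2)(\lambda+i\theta)\,d\theta,$$
so that $I(0)<\infty$.

**LEMMA 7.2.** $\liminf_{\lambda\to\infty}I(\lambda)=0$.

PROOF. We first collect estimates for one arm, omitting its index. For $\omega,\omega'$ in the closed right half-plane, the Lévy–Khintchine formula gives
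$$|\Phi(\omega)-\Phi(\omega')|\le C\Phi(|\omega-\omega'|),\qquad\operatorname{Re}\Phi(\omega)\ge\Phi(\operatorname{Re}\omega).\tag{7.2}$$
On the positive axis, $\Phi$ is concave and unbounded. Define
$$\eta(r)=1-\frac{r\Phi'(r)}{\Phi(r)}\in(0,1],\qquad m(r)=b+\int_{(0,1/r]}y\,\Pi(dy).$$
The same formula shows that $\eta$ is a Lipschitz function of $\log r$, and that
$$\eta(r)\Phi(r)\asymp q+\int(1\wedge r^2y^2)\,\Pi(dy),\qquad|\Phi(\omega)-\omega m(r)|\le C\eta(r)\Phi(r)\quad(|\omega|\le3r).\tag{7.3}$$

Put $A(\theta)=\operatorname{Re}\Phi(i\theta)=q+2\int\sin^2(\theta y/2)\,\Pi(dy)$. On any interval of length $r$, the maximum of $\sin^2(\theta y/2)$ is at least $c(1\wedge r^2y^2)$. Moreover, the function exceeds a fixed fraction of that maximum on two thirds of the interval. Any two such subsets share a third of the interval. Integrating against $\Pi_1$ and $\Pi_2$, and writing $\langle\cdot\rangle$ for the average over the interval, we obtain
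$$\langle A_k\rangle\ge c\,\eta_k(r)\Phi_k(r),\qquad\langle A_1A_2\rangle\ge c\langle A_1\rangle\langle A_2\rangle.\tag{7.4}$$

Finally, $f(\lambda+i\theta)=\int e^{-\lambda y}\cos(\theta y)\,U(dy)\ge0$. Its integral against the Cauchy density of scale $r$ equals $1/\Phi(\lambda+r)$. Hence
$$\int_r^{2r}f(\lambda+i\theta)\,d\theta\le\frac{5\pi r}{\Phi(r)},\qquad\lambda\ge0.\tag{7.5}$$

*Case 1: $\limsup_{r\to\infty}\eta_1(r)\eta_2(r)>0$.* Partition the line into intervals of length $\lambda$. For $\theta,\theta'$ in the same interval, (7.2) and (7.4) give
$$|\Phi_k(\lambda+i\theta)|\ge c\big(\Phi_k(\lambda)+|\Phi_k(i\theta')|\big),$$
$$\operatorname{Re}\Phi_k(\lambda+i\theta)\le\langle A_k\rangle+C\Phi_k(\lambda)\le C\langle A_k\rangle/\eta_k(\lambda).$$
Use the second inequality in (7.4) and sum over the intervals:
$$\eta_1(\lambda)\eta_2(\lambda)I(\lambda)\le C\int\prod_{k=1}^2\frac{A_k(\theta)}{(\Phi_k(\lambda)+|\Phi_k(i\theta)|)^2}\,d\theta.$$
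The integrand is dominated by that of $I(0)$ and tends to $0$. This settles Case 1.

*Case 2: $\eta_1\eta_2\to0$.* Put $\rho(r)=r/(\Phi_1(r)\Phi_2(r))$. By (7.2) and (7.4), the interval $[r,2r]$ contributes at least $c\,\eta_1\eta_2\rho(r)$ to $I(0)$. Therefore $\int_1^\infty\eta_1\eta_2\rho\,dr/r<\infty$. Also
$$r\rho'=\big(\eta_1\eta_2-(1-\eta_1)(1-\eta_2)\big)\rho.$$
Since $\rho>0$, it follows that $\rho$ has a finite limit, and that
$$\int_1^\infty\chi\rho\,\frac{dr}r<\infty,\qquad\text{where }\chi=\eta_1\eta_2+(1-\eta_1)(1-\eta_2).\tag{7.6}$$

The limit of $\rho$ is $0$. Otherwise $\chi$ would be integrable and Lipschitz in $\log r$, so it would tend to $0$. By continuity, $(\eta_1,\eta_2)$ would converge to $(1,0)$ or to $(0,1)$, say the former. Then (7.6) would give $\int_1^\infty(1-\eta_1)\,dr/r<\infty$, which makes $\Phi_1$ bounded.

Now let $\lambda$ be large and $r\ge\lambda$. The smaller of $\eta_1(r),\eta_2(r)$, say the second, is close to $0$. For $\theta\in[r,2r]$, (7.3) gives
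$$|\Phi_2(\lambda+i\theta)|\ge\tfrac12\Phi_2(r),\qquad\operatorname{Re}\Phi_2(\lambda+i\theta)\le C\big(\lambda/r+\eta_2(r)\big)\Phi_2(r).$$
Apply (7.5) to the other arm, and note that $\eta_1\wedge\eta_2\le2\chi$. We get
$$\int_r^{2r}(f_1f_2)(\lambda+i\theta)\,d\theta\le C\big(\lambda/r+\chi(r)\big)\rho(r).$$
Integrate this against $dr/r$ over $r\ge\lambda$. The remaining range $|\theta|\le2\lambda$ contributes at most $4\rho(\lambda)$. Thus
$$I(\lambda)\le C\sup_{r\ge\lambda}\rho(r)+C\int_\lambda^\infty\chi\rho\,\frac{dr}r\longrightarrow0.\qquad\square$$

We deduce statement 4. Let $c(\ell)$ be the essential supremum of the density of the image of $U_1|_{[0,\ell]}\otimes U_2|_{[0,\ell]}$. Section 4.2, applied to the measures $e^{-\lambda y}U_k(dy)$, gives $c(\ell)\le e^{2\lambda\ell}I(\lambda)$. By the lemma, $c(\ell)\to0$ as $\ell\downarrow0$.

Let $w$ be the bounded density of $W$, and let $D(\ell)$ be the vector of first passage times of the $H^k$ above $\ell$. Take $2\varepsilon<\ell$ and $\|y\|\le\varepsilon$. If $Z_s\in y+B_\varepsilon$, then either both $H^k(s_k)\le2\ell$, or $s\ge D(\ell)$. By the strong Markov property and (5.3),
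$$\frac{W(y+B_\varepsilon)}{|B_\varepsilon|}\le c(2\ell)+\|w\|_\infty E\big[h_{2\varepsilon}(-Z_{D(\ell)});\,D(\ell)<\zeta\big].$$
By (5.3) again, the supremum of the left side over $\|y\|\le\varepsilon$ equals its supremum over all $y$. The latter tends to $\|w\|_\infty$ as $\varepsilon\downarrow0$. Hence
$$\|w\|_\infty\le c(2\ell)+\|w\|_\infty h^+(0),$$
and $h^+(0)=1$.

Statement 2 survives additional independent exponential killing, so this conclusion does too. That is possible only if the solutions of $Z_s=0$ accumulate at $0$.

### 7.3. Any number of arms

We prove by induction on $d$ that statement 1 implies statement 4. Let $d\ge3$ and assume statement 1. It then holds for the first $d-1$ subordinators. By the induction hypothesis and (L), their ties from a common origin contain, as a dense subset, the range of a strictly increasing subordinator $H'$. This subordinator is independent of $H^d$. Its range is bounded, so its killing rate is positive.

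If $b_d>0$, the pair $(H',H^d)$ satisfies statement 2.

If $b_d=0$, take initial depths from which all $d$ ranges meet beyond $\max_kp_k$ with positive probability. Let $z'$ be the first tie depth of the first $d-1$ arms. It is independent of $H^d$, so by (K) such a meeting a.s. occurs strictly beyond $z'$. Restart the first $d-1$ subordinators at that tie and use (5.4). The pair $(H',H^d)$ satisfies statement 1.

In both cases, the result for two arms shows that the ranges of $H'$ and $H^d$ meet arbitrarily near $0$. This is statement 4. Since statement 4 trivially implies statement 1, all four are equivalent.

### 7.4. The density

Assume the four statements. By (4.2), $h^+(y)$ is the supremum over $\delta>0$ of the averages of $E[h(y-Z_u);u<\zeta]$ over $u\in[0,\delta]^d$. Each average is a convolution of the bounded function $h$ with an absolutely continuous measure, so it is continuous in $y$. Thus $h^+$ is lower semicontinuous. Since $h\ge h^+$ and $h^+(0)=1$, we have $h(y)\to1$ as $y\to0$.

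By (5.2), $\|w(\cdot+y)-w\|_\infty\to0$ as $y\to0$. So $w$ has a uniformly continuous version. For this version, (5.2) and (5.3) give $w=w(0)h$. They also give $h(ny)\ge h(y)^n$, so $h>0$ everywhere.

It remains to evaluate $w(0)$. For $\varepsilon<\ell$, the regions $\{s:H^k(s_k)\le\varepsilon\text{ for all }k\}$ and $\{s\ge D(\ell)\}$ are disjoint. Hence
$$W(B_\varepsilon)\ge\prod_kU_k[0,\varepsilon]+E\big[W(B_\varepsilon-Z_{D(\ell)});\,D(\ell)<\zeta\big].$$
Divide by $|B_\varepsilon|$, let $\varepsilon\downarrow0$, and then let $\ell\downarrow0$. The last term tends to $w(0)h^+(0)=w(0)$. Therefore
$$\prod_kU_k[0,\varepsilon]=o(\varepsilon^{d-1}).\tag{7.7}$$
Now (4.3) gives $2J=2w(0)$, and Theorem 4.1 is proved. $\square$

PROOF OF THEOREM 3.1(a) AND (b). By (5.4) and the properties of the killing in Section 4.1, statement 1 is equivalent to the following: from some initial state, the unkilled ladder sets meet beyond $\max_kp_k$ with positive probability. This does not involve $(\beta,\gamma)$, which proves the first assertion and (a).

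For (b), take $\gamma=0$. The left side of (3.2) is $h([x])$. By the Wiener–Hopf factorization, $q_kU_k$ is the $P_0$-law of $-\inf_{u\le e_k}X^k_u$. So the density in (b) is a multiple of that of $W$, and (3.2) follows. $\square$

## 8. Proof that local time counts the switches

Assume $J<\infty$. Let $L$ be a local time at $0$ of the unkilled process $O$, as provided by (L). By the strong Markov property, $(\sigma(L^{-1}),L^{-1})$ is a subordinator under $P_0$. Call its exponent $\varphi$.

Kill as in Section 4.1, and let $w$ be the density of $W$. Let $\xi$ be the first depth at which some killed overshoot is infinite. Given the arms, a tie at depth $z$ survives the killing with probability $e^{-\beta\cdot\sigma(z)-\gamma z}$ under $P_0$. Hence $E_0L_\xi=1/\varphi(\beta,\gamma)$. Write $E^p$ for expectation when $O_0=p$, and put $\kappa=w(0)\varphi(\beta,\gamma)$. Since $w=w(0)h$,
$$E^p[\kappa L_\xi]=w(-[p]).\tag{8.1}$$

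The next lemma is the usual energy argument ([4], Chapter VI).

**LEMMA 8.1.** *Let $V^\varepsilon$ be nondecreasing additive functionals of the killed process $O$, constant after $\xi$, whose jumps tend uniformly to $0$. Suppose that $E^pV^\varepsilon_\infty\to w(-[p])$ uniformly in $p\in\mathbb R^d_+$. Then $\sup_z|V^\varepsilon_z-\kappa L_{z\wedge\xi}|\to0$ in $L^2$.*

PROOF. Put $Y_z=V^\varepsilon_z-\kappa L_{z\wedge\xi}$. Both terms are square integrable, because their potentials and jumps are bounded. By (8.1) and the strong Markov property, the optional projection of $Y_\infty-Y_z$ is bounded by a number $\delta_\varepsilon\to0$. We may assume that $\delta_\varepsilon$ also bounds the jumps of $Y$. The identity
$$Y_\infty^2=\int\big(2(Y_\infty-Y_z)+\Delta Y_z\big)\,dY_z$$
gives $EY_\infty^2\le3\delta_\varepsilon E[V^\varepsilon_\infty+\kappa L_\xi]\to0$. Finally, $Y$ stays within $\delta_\varepsilon$ of the martingale closed by $Y_\infty$, so Doob's inequality applies. $\square$

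PROOF OF THEOREM 3.1(c). We must show that $\kappa$ does not depend on $(\beta,\gamma)$. We do so with an intrinsic approximation of $L$, in the manner of Kingman [13]. Let $\nu_k^\varepsilon$ be the restriction of $\nu_k$ to $[0,\varepsilon]$, and put
$$a(\varepsilon)=\prod_k\nu_k[0,\varepsilon],\qquad V^\varepsilon_z=\frac1{a(\varepsilon)}\int_0^z1\{O^k_v\le\varepsilon\text{ for all }k\}\,dv.$$

Up to a null set, $\{v:O^k_{v-\varepsilon}\le\varepsilon\}$ consists of the range of $p_k+H^k$, together with the initial pieces, of length at most $\varepsilon$, of its gaps. By the compensation formula, $v\mapsto P\{O^k_{v-\varepsilon}\le\varepsilon\}$ is therefore a density of $\delta_{p_k}*U_k*\nu_k^\varepsilon$. It follows that
$$\int_{\mathbb R}\prod_kP\{O^k_v\le\varepsilon\}\,dv=\int w(-[p]-[y])\prod_k\nu^\varepsilon_k(dy_k),$$
because the two sides are continuous in $p$ and are versions of the same density.

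The right side is $a(\varepsilon)(w(-[p])+o(1))$, uniformly in $p$. Negative $v$ contribute at most $\varepsilon$ on the left. By (4.1), $U_k[0,\varepsilon]\,\nu_k[0,\varepsilon]\ge\varepsilon$, so (7.7) gives $\varepsilon=o(a(\varepsilon))$. Lemma 8.1 thus applies to $V^\varepsilon$.

Killing changes $\nu_k[0,\varepsilon]$ by $O(\varepsilon)$, whereas $\nu_k[0,\varepsilon]/\varepsilon\to\infty$. So it changes $a(\varepsilon)$ by a factor tending to $1$. Given the arms, the killed and unkilled overshoots agree down to any fixed depth with positive probability. Hence the unkilled version of $V^\varepsilon_z$ converges in probability to $\kappa L_z$.

That version does not involve $(\beta,\gamma)$, so neither does $\kappa$. Normalize $L$ to make $\kappa=1$. Then $\varphi=1/w(0)=1/J$. $\square$

PROOF OF THEOREM 3.3. Killing changes $n(\varepsilon)$ by a bounded amount, so we may work with the killed processes. We count the death of one arm, while the other is alive, as a switch of infinite margin. This changes $N^\varepsilon$ by at most one.

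Start from $O_0=p$. For $\{j,k\}=\{1,2\}$, define a measure on $[0,\infty)$ by
$$\mu(dy)=\int U_j(dv)\,P\{O^k_{p_j+v}\in dy\}.$$
Its mass is at most $1/q_j$. By the compensation formula, the expected number of switches from $j$ to $k$ with margin greater than $\varepsilon$ is $\int\overline\Pi_j(y+\varepsilon)\,\mu(dy)$.

Apply the strong Markov property to $H^k$ at first passage. It shows that $\mu*U_k$ is the restriction to $[0,\infty)$ of $\delta_{p_k-p_j}*U_k*\check U_j$. The density $f$ of the latter is a translate of $w$ or of its reflection, and $f(0)=w(-[p])$. Convolving with $\nu_k$ and using (4.1), we find
$$\mu[0,r]=\int_{[0,r]}f(r-y)\,\nu_k(dy),\qquad r\ge0.$$
If $\varpi$ is the modulus of continuity of $w$, this gives
$$\big|\mu[0,r]-w(-[p])\,\nu_k[0,r]\big|\le\varpi(r)\,\nu_k[0,r].$$

Fix $r_0\in(0,1)$. The nonincreasing function $\overline\Pi_j(\cdot+\varepsilon)$ is the sum of a mixture of indicators of initial subintervals of $[0,r_0]$ and a function bounded by $\overline\Pi_j(r_0)$. Adding the two directions of switching, we obtain
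$$\big|E^pN^\varepsilon_\infty-w(-[p])\,n(\varepsilon)\big|\le\varpi(r_0)\,n(\varepsilon)+C(r_0),\tag{8.2}$$
uniformly in $p$ and $\varepsilon$.

We next show that $n(\varepsilon)\to\infty$. Say that $\Pi_1$ is infinite. If $b_2>0$, then $n(\varepsilon)\ge b_2\overline\Pi_1(\varepsilon)\to\infty$. If $b_2=0$, start from $p=0$. By (K), for all large $m$ the point $H^1(1/m)$ lies strictly inside a gap of the range of $H^2$. Infinitely many different gaps occur, because that range accumulates at $0$. Each of them yields a switch from arm 2 to arm 1 with positive margin. So $E^0N^\varepsilon_\infty\to\infty$, and (8.2) forces $n(\varepsilon)\to\infty$.

Divide (8.2) by $n(\varepsilon)$, and let first $\varepsilon$ and then $r_0$ tend to $0$. The hypotheses of Lemma 8.1 hold for $V^\varepsilon=N^\varepsilon/n(\varepsilon)$. Removing the killing, as in the preceding proof, gives the theorem. $\square$
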